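\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}

\title[Spectral width of chiral matrices]{Freezing of the spectral width of large non-Hermitian chiral Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y_n$ be the largest imaginary part of an eigenvalue of the complex Gaussian chiral Dirac matrix with $v$ zero modes and fixed non-Hermiticity parameter $\tau\in(0,1)$. In law, $Y_n$ is also the rightmost eigenvalue at parameter $-\tau$. We show that it undergoes a transition at $v/n=(1-\tau^2)^2/(4\tau^2)$. Above this value, $Y_n$ tends to $(1-\tau^2)/(2\sqrt\tau)$ however large $v$ is, and its upper-tail rate at levels $t\le\sqrt{\tau v/n}$ does not depend on $v$. As $t$ grows, the eigenvalue responsible for the deviation moves along the circle $|z|^2=\tau v/n$, and the second derivative of the rate jumps when it reaches the imaginary axis. With explicit normalizations, the Kolmogorov distance of $Y_n$ from the Gumbel law is asymptotic to $(\log\log n)^2/\log n$ times $25/(16e)$ away from the transition, and times $27/(32e)$ in a critical window of width $(n\log n)^{-1/4}$. We also prove a tail bound that is free of $v$ and valid for every $n$. For real Gaussian entries and convergent $v/n$ we find the upper-tail rate as well. Above the transition it is no longer half of the complex rate at all levels.
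\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60F10.

\section{Introduction}

The rightmost eigenvalue of a Ginibre matrix is by now understood in detail. It has Gumbel fluctuations \cite{Bender,CESX}, the speed of this convergence is known \cite{HuMa}, and its upper-tail large deviations have been computed, first for the Ginibre ensembles \cite{XZ} and then for the elliptic ones \cite{BLO}. In all these models the limiting spectrum is strictly convex, so the extreme eigenvalue has only one place to appear.

The chiral model of Osborn \cite{Osborn} has a richer geometry. Let $n\ge1$ and $v\ge0$ be integers. Take independent $(n+v)\times n$ matrices $P,Q$ of i.i.d.\ centered complex Gaussian entries, with real and imaginary parts of variance $1/(4n)$, and put
\[
\Phi=\sqrt{1+\tau}\,P+\sqrt{1-\tau}\,Q,\quad \Psi=\sqrt{1+\tau}\,P-\sqrt{1-\tau}\,Q,\quad
\mathcal D=\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix}.
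\]
Besides $v$ zero modes, $\mathcal D$ has eigenvalues $\pm\sigma_1,\dots,\pm\sigma_n$, where we choose $\Im\sigma_i\ge0$.

For fixed $v$ and $\tau\in[0,1)$, Akemann and Bender \cite{AB} found the limit law of the rightmost eigenvalue. For $v$ proportional to $n$, Akemann, Byun and Kang \cite{ABK} showed that the limiting spectrum is bounded by a quartic curve. For $\tau=0$ and arbitrary $v$, the spectral radius was treated in \cite{CJQ}. In that same case Ma and Meng \cite{MM} obtained a sharp Berry--Esseen bound, with constant $25/(16e)$, together with large and moderate deviations for the rightmost eigenvalue. Their formulas vary smoothly with $v/n$.

At $\tau=0$ the spectrum is rotation invariant, so \cite{MM} applies equally to the \textbf{spectral width}
\[
Y_n=\max_{1\le i\le n}\Im\sigma_i .
\]
For $\tau>0$ the two problems separate. In the QCD convention the Dirac operator is $i\mathcal D$, and $Y_n$ is the quantity to be compared with the quark mass. Moreover, replacing $\tau$ by $-\tau$ turns $(\Phi,\Psi)$ into $(\Phi,-\Psi)$ in law. Hence $Y_n$ has the law of the rightmost eigenvalue when the two blocks are negatively correlated.

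We ask how the width depends on the number of zero modes when $\tau>0$. The answer is that to leading order it stops depending on them at a finite value of $v/n$. Write
\[
\alpha=\frac vn,\qquad a=\sqrt{1+\alpha},\qquad \alpha_*=\frac{(1-\tau^2)^2}{4\tau^2},\qquad t_\infty=\frac{1-\tau^2}{2\sqrt\tau},
\]
and define
\begin{align*}
t_\alpha&=\sqrt{(a-\tau)(1-a\tau)},& s_n&=\frac{4n\,t_\alpha^4}{(1-\tau^2)\sqrt{4t_\alpha^4+(1-\tau^2)^2\alpha^2}}&&(\alpha\le\alpha_*),\\
t_\alpha&=t_\infty,& s_n&=\frac{1-\tau^2}{1+\tau^2}\,n&&(\alpha\ge\alpha_*).
\end{align*}
With $\lambda_-=\max(-\lambda,0)$, let
\[
Z(\lambda)=\int_\R e^{\lambda_-^2-(x^2-\lambda)^2}dx .
\]

\begin{thm}\label{main}
Fix $\tau\in(0,1)$, and let $v\ge0$ depend on $n$.

{\rm(i)} Suppose $\liminf|\alpha-\alpha_*|>0$, where $\alpha\to\infty$ is allowed. Set
\[
C_\alpha=\frac{(1-\tau^2)a}{\sqrt{t_\alpha^4-\tau^2\alpha^2}}\quad(\alpha<\alpha_*),\qquad
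C_\alpha=\frac{2(1+\tau^2)}{(1-\tau^2)\sqrt{1-\alpha_*/\alpha}}\quad(\alpha>\alpha_*),
\]
\[
X_n=\sqrt{2s_n\log s_n}\Bigl(\frac{Y_n}{t_\alpha}-1\Bigr)-\frac12\log s_n+\frac54\log\log s_n-\log\frac{C_\alpha}{2^{1/4}\pi}.
\]
Then
\[
\sup_{x\in\R}\bigl|\PP(X_n\le x)-e^{-e^{-x}}\bigr|=\frac{25(\log\log s_n)^2}{16e\log s_n}(1+o(1)).
\]

{\rm(ii)} Let $p_n=\frac{1-\tau^2}{1+\tau^2}\bigl(\frac3{64}s_n\log s_n\bigr)^{1/4}$, and suppose $\lambda_n:=p_n(\alpha/\alpha_*-1)\to\lambda\in\R$. Set $C_*=2^{5/4}3^{-9/8}\pi^{-3/2}\bigl(\frac{1+\tau^2}{1-\tau^2}\bigr)^{1/2}$,
\[
X_{n,i}=\sqrt{3s_n\log s_n}\Bigl(\frac{\Im\sigma_i}{t_\alpha}-1\Bigr)-\frac34\log s_n+\frac98\log\log s_n-\log\bigl(C_*Z(\lambda_n)\bigr),
\]
and $X_n=\max_iX_{n,i}$. Then
\[
\sup_{x\in\R}\bigl|\PP(X_n\le x)-e^{-e^{-x}}\bigr|=\frac{27(\log\log s_n)^2}{32e\log s_n}(1+o(1)).
\]
The points $(\sqrt{p_n}\,\Re\sigma_i/t_\infty,\,X_{n,i})$ converge to the Poisson process on $\R^2$ with intensity $Z(\lambda)^{-1}e^{\lambda_-^2-(x^2-\lambda)^2}e^{-y}\,dx\,dy$.
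\end{thm}

\begin{rmk}
Putting $\tau=0$ in the formulas for $\alpha<\alpha_*$ gives the normalization of \cite{MM}. For $\alpha>\alpha_*$, the zero modes enter $X_n$ only through the additive constant $\frac12\log(1-\alpha_*/\alpha)$. The overshoot $Y_n-t_\infty$ is asymptotically $\sqrt{3/2}$ times larger in the critical window than for fixed $\alpha>\alpha_*$, so adding zero modes can make the spectrum narrower. The quartic law in {\rm(ii)} is the one familiar from the critical Curie--Weiss model \cite{EN}.
\end{rmk}

The independence of $v$ extends to the tail, and it is visible at every finite $n$. For $0<u\le1$ and $t\ge t_\infty$ let
\begin{gather*}
b(u)=\frac{2\sqrt u}{1-\tau^2u},\qquad c(u)=\frac{2\tau(1-u)}{(1-\tau^2)(1-\tau^2u)},\\
u_t=\bigl(\sqrt\tau\,t+\sqrt{\tau t^2+\tau^2}\bigr)^{-2},\qquad I(t)=\log u_t+2c(u_t)t^2 .
\end{gather*}

\begin{thm}\label{finite}
For all $n\ge1$, $v\ge0$, $\tau\in(0,1)$ and $t>t_\infty$,
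\[
\PP(Y_n\ge t)\le\frac{u_t}{1-u_t}\,e^{-nI(t)} .
\]
\end{thm}

To describe the exact rate, write $z=x+iy$ with $y>0$, and $r=|z|^2$. Let $w=w(z)$ be the root with $|w|>\tau$ of
\begin{equation}\label{jouk}
z^2=a(w+\tau^2/w)+\tau(2+\alpha),
\end{equation}
and let $u(z)=|w|^{-2}$. The exterior of the limiting spectrum of \cite{ABK} is $\{u(z)<1\}$. On its closure we define
\begin{gather*}
S(u,r)=\sqrt{\alpha^2+b(u)^2r^2},\qquad g(u,r)=\int_{\tau\alpha}^r\Bigl(\frac{S(1,s)-S(u,s)}s-c(u)\Bigr)ds,\\
\Omega(z)=\log u(z)+2c(u(z))y^2+g(u(z),r).
\end{gather*}
Finally, for $t\ge t_\alpha$ put
\[
z_t=\sqrt{\max(\tau\alpha-t^2,0)}+it,\qquad J_\alpha(t)=\Omega(z_t).
\]

\begin{thm}\label{Large}
Fix $\tau,\delta\in(0,1)$. Statements {\rm(i)} and {\rm(ii)} hold uniformly in $v\ge0$ and $t_\alpha+\delta\le t\le1/\delta$.

{\rm(i)} We have $\log\PP(Y_n\ge t)=-nJ_\alpha(t)+O(\log n)$. Conditionally on $Y_n\ge t$, the distance from the highest eigenvalue to $\{z_t,-\bar z_t\}$ tends to $0$ in probability.

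{\rm(ii)} If $t^2\le(1-\delta)\tau\alpha$, then, with $u=u_t$,
\[
\PP(Y_n\ge t)=\frac{1+O(n^{-1/3})}{\sqrt{1-t^2/(\tau\alpha)}}\;\frac{u^{3/2}}{\pi n(1-u)^{5/2}}\sqrt{\frac{1-\tau^2}{2(1+\tau^2u)}}\;e^{-nI(t)} .
\]

{\rm(iii)} If $\alpha>\alpha_*$, then $J_\alpha=I$ on $[t_\infty,\sqrt{\tau\alpha}]$. At $t=\sqrt{\tau\alpha}$ the derivative $J_\alpha'$ is continuous, while $J_\alpha''$ jumps by $8\tau(1-u_t)/((1+\tau^2)(1+\tau^2u_t))$.

{\rm(iv)} If $\sqrt{\log n/n}\ll d_n\ll1$, then $\log\PP(Y_n\ge t_\alpha(1+d_n))\sim-2s_nd_n^2$ for any $v=v(n)$.
\end{thm}

For real entries, the optimal position jumps to the imaginary axis before the circle reaches it.

\begin{thm}\label{real}
Let $P,Q$ have i.i.d.\ real centered Gaussian entries of variance $1/(2n)$. Fix $\tau\in(0,1)$, suppose $v/n$ has a finite limit, and let $\alpha$ denote this limit. For $t>t_\alpha$,
\[
\lim_{n\to\infty}\frac1n\log\PP(Y_n\ge t)=-\min\Bigl\{J_\alpha(t),\ \frac12\Omega(it)\Bigr\}.
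\]
The minimum equals $J_\alpha(t)/2$ if $t^2\ge\tau\alpha$, which always holds when $\alpha\le\alpha_*$. If $\alpha>\alpha_*$, it equals $I(t)$ for $t$ close to $t_\infty$, and $\Omega(it)/2$ for $t$ close to $\sqrt{\tau\alpha}$.
\end{thm}

The closest work on the tails is that of Byun, Lee and Oh \cite{BLO}. They proved a formula with the same two competing terms for general regions in the real elliptic ensemble, and found that for the rightmost eigenvalue the halved term always wins. Our $I(t)$ is their complex rate function, continued to the parameter $-\tau^2$ and evaluated at $2\sqrt\tau\,t$. The value $t_\alpha$ itself can be extracted from the quartic of \cite{ABK}, although we have not seen its saturation pointed out. The point $\alpha_*$ differs from the multi-critical point $\alpha=\tau^{-2}-1$ studied there. We do not treat lower-tail large deviations, and only Theorem \ref{finite} is uniform as $\tau\to0$ or $\tau\to1$.

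As in \cite{CESX,MM}, we reduce the problem to the trace and the Hilbert--Schmidt norm of the restricted kernel. Both are computed from the Hardy--Hille formula, whose use for this model at $u=1$ is standard (see \cite{BN}). For $u<1$ the formula factorizes into a Gaussian in $\Im z$ and a function of $|z|$. To leading order the second factor is maximal at $|z|^2=\tau\alpha$ for every $u$, and this is the source of the freezing. Theorems \ref{main} and \ref{Large} come from a single estimate, Proposition \ref{master}, which holds across both transitions and also covers the values of $\alpha$ between the two cases of Theorem \ref{main}.

Section 2 contains the kernel estimates, and Section 3 proves the theorems. Three computational lemmas are proved in Section 4.

We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The symbol $c_0$ denotes a positive constant that may change from line to line. Constants may depend on $\tau$ and on the cutoffs $\delta,M$. Outside Section \ref{realsec} they never depend on $v$.

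\section{Preliminaries}

Let $\ell_k=(-1)^k\sqrt{k!/(k+v)!}\,L_k^v$ be the orthonormal Laguerre polynomials. By \cite{Osborn} and \cite[Proposition 1 and (2.7)]{AB}, the functions
\[
\varphi_k(z)=\Bigl(\frac{8n^{v+2}r^{v+1}}{\pi(1-\tau^2)}K_v\Bigl(\frac{2nr}{1-\tau^2}\Bigr)e^{\frac{2\tau n\Re z^2}{1-\tau^2}}\Bigr)^{1/2}\tau^k\ell_k\Bigl(\frac{nz^2}\tau\Bigr)
\]
are orthonormal on the upper half-plane, and the $\sigma_i$ form a determinantal process with kernel $\K_n(z,z')=\sum_{k<n}\varphi_k(z)\overline{\varphi_k(z')}$. The Hardy--Hille formula \cite[\S18.18]{DLMF} gives
\begin{equation}\label{HH}
F(u,z):=\sum_{k\ge0}u^k|\varphi_k(z)|^2=\frac{8n^2r\,K_v(nb(1)r)\,I_v(nb(u)r)}{\pi(1-\tau^2)(1-\tau^2u)\,u^{v/2}}\,e^{nc(u)(r-2y^2)},
\end{equation}
and clearly
\begin{equation}\label{chernoff}
\K_n(z,z)\le u^{1-n}F(u,z),\qquad 0<u\le1 .
\end{equation}

Write $w(z)=\tau e^\mu$ with $\mu=\beta+i\theta$. With $u=u(z)$, set
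\begin{gather*}
q=\frac{r-\tau\alpha}a,\qquad y_u=\frac{1-\tau^2u}{2\sqrt{\tau u}},\qquad
\varkappa=\frac{\sinh\beta\,(2a\cos\theta+(1+a^2)\cosh\beta)}{2a^2|\sinh\mu|^2},\\
B(z)=\frac{4ru\sqrt\varkappa}{\pi^{3/2}(1-\tau^2)(1-\tau^2u)\sqrt{S(1,r)S(u,r)}} .
\end{gather*}
Note that $y_{u_t}=t$ and $1-\tau\le t_\alpha\le t_\infty$. We work on the sets
\[
E_M=\{z:\ t_\alpha\le y\le M,\ |q|\le M\},
\]
and we always write $h=t/t_\alpha-1$. The next three lemmas are proved in Section 4.

\begin{lem}\label{geom}
{\rm(1)} With $u=u(z)$,
\begin{equation}\label{quartic}
(y_u^2-y^2)(x^2+a^2y_u^2)=\frac{y_u^2}{4\tau}(r-\tau\alpha)^2 .
\end{equation}
On the line $y=t\ge t_\alpha$, the function $u$ is maximal at $z_t$. If $t^2\le\tau\alpha$, then $u(z_t)=u_t$. Moreover $1-u(z_t)\asymp h$ for $t_\alpha\le t\le M$.

{\rm(2)} There is a function $m$, positive for $u<1$, with $\partial_rg(u,r)=m(u,r)(r-\tau\alpha)$. Also $g(\frac12,r)\gtrsim q^2/(2+|q|)$ for all $r>0$.

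{\rm(3)} With $u=u(z)$,
\[
\partial_x\Omega=2x\,m(u,r)(r-\tau\alpha),\qquad \partial_y\Omega=2y\Bigl(c(u)+\frac{S(1,r)-S(u,r)}r\Bigr).
\]
In particular $J_\alpha'(t)=\partial_y\Omega(z_t)$.

{\rm(4)} On $E_M$, each of
\[
u,\qquad \frac r{a^2},\qquad \varkappa,\qquad B,\qquad \frac{\partial_y\Omega}{1-u},\qquad \frac{a^2m(u,r)}{1-u},\qquad \frac{y_u^2-y^2}{q^2}
\]
is $\asymp1$ and is a Lipschitz function of $(y,q)$, uniformly in $\alpha\ge0$.
\end{lem}

Put $m_t=m(u(z_t),|z_t|^2)$.

\begin{lem}\label{values}
{\rm(1)} If $t_\infty\le t\le\sqrt{\tau\alpha}$ and $u=u_t$, then
\begin{gather*}
B(z_t)=\frac{2\sqrt2\,\tau u}{\pi^{3/2}(1+\tau^2u)\sqrt{1-\tau^4}},\qquad J_\alpha'(t)=\frac{4\sqrt\tau(1-u)}{(1-\tau^2)\sqrt u},\\
m_t=\frac{2(1-u)}{\alpha(1+\tau^2)(1+\tau^2u)} .
\end{gather*}

{\rm(2)} As $h\downarrow0$, up to factors $1+O(h)$,
\begin{gather*}
nJ_\alpha(t)=2s_nh^2,\qquad nJ'_\alpha(t)=\frac{4s_nh}{t_\alpha},\\
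\frac{\sqrt n\,B(z_t)}{1-u(z_t)}=\frac{\sqrt{s_n}}{(2\pi)^{3/2}t_\alpha^2h},\qquad nm_t=2k_\alpha s_nh .
\end{gather*}
Here $k_\alpha=\frac{1+\tau\alpha/t_\alpha^2}{a^2(1-\tau^2)^2}$ for $\alpha\le\alpha_*$, and $k_\alpha=\frac2{\alpha(1+\tau^2)^2}$ for $\alpha\ge\alpha_*$.
\end{lem}

Part (2) of the next lemma has the Szeg\H{o} form that Ameur and Cronvall \cite{AC} established for fixed potentials. We need it uniformly in $v$.

\begin{lem}\label{kernel}
{\rm(1)} For $r\ge(1-\tau)^2$ and $1/M\le u\le1$,
\[
F(u,z)=\frac{4nr\,e^{-n(2c(u)y^2+g(u,r))}}{\pi(1-\tau^2)(1-\tau^2u)\sqrt{S(1,r)S(u,r)}}\bigl(1+O(n^{-1/3})\bigr).
\]

{\rm(2)} Let $z,z'\in E_M$ have $u=u(z)<1$ and $u'=u(z')<1$, and let $w'=w(z')$. Then
\begin{align}
\varphi_{n-j}(z)&=\varphi_n(z)\,w^{-j}\bigl(1+O(\min\{1,j^2/n\})\bigr),\qquad 1\le j\le n,\label{shift}\\
\K_n(z,z')&=\varphi_n(z)\overline{\varphi_n(z')}\Bigl(\frac1{w\overline{w'}-1}+O\Bigl(\frac1{n(1-\sqrt{uu'})^3}\Bigr)\Bigr),\label{offdiag}\\
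\K_n(z,z)&=\frac{\sqrt n\,B(z)}{1-u}\,e^{-n\Omega(z)}\Bigl(1+O\Bigl(\frac1{n(1-u)^2}+n^{-1/3}\Bigr)\Bigr).\label{diag}
\end{align}
\end{lem}

For the rest of this section assume
\begin{equation}\label{range}
h\ge\delta\sqrt{\log n/n},\qquad t\le1/\delta .
\end{equation}
Let $A(t)=\{\Im z\ge t\}$, $d=\tau\alpha-t^2$ and $\varepsilon_n=(nh^2)^{-1}+n^{-1/3}$. Observe that $(nh)^{-1/2}\le\varepsilon_n$. Define
\begin{gather}
\xi(x)=\frac{nm_t}2\bigl((x^2-d)^2-d_-^2\bigr),\qquad
\Xi=\int_\R e^{-\xi}dx=\Bigl(\frac2{nm_t}\Bigr)^{1/4}Z\Bigl(d\sqrt{\frac{nm_t}2}\Bigr),\notag\\
T_n(t)=\frac{B(z_t)\,\Xi}{\sqrt n\,(1-u(z_t))\,J_\alpha'(t)}\,e^{-nJ_\alpha(t)},\label{Tn}
\end{gather}
and let $\pi_t$ be the probability measure $\Xi^{-1}e^{-\xi}dx$. Laplace's method gives, as $\lambda\to+\infty$,
\begin{equation}\label{Zas}
Z(\lambda)=\sqrt{\pi/\lambda}\,(1+O(\lambda^{-2})),\qquad Z(-\lambda)=\sqrt{\pi/(2\lambda)}\,(1+O(\lambda^{-2})).
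\end{equation}
Thus $Z(\lambda)\asymp(1+|\lambda|)^{-1/2}$. We have $m_t\asymp h/a^2$ and $|d|\lesssim a^2$, with $d\asymp a^2$ for large $a$. Therefore
\begin{equation}\label{Xi}
(nh)^{-1/2}\lesssim\Xi\lesssim(nh)^{-1/4},\qquad \int_\R e^{-c_0\xi}dx\lesssim\Xi\quad\text{for each fixed }c_0>0 .
\end{equation}

\begin{lem}\label{trace}
Uniformly in $v$, in $t$ satisfying \eqref{range}, and in Borel sets $\Lambda\subset\R$,
\[
\int_{x\in\Lambda,\ y\ge t}\K_n(z,z)\,d^2z=T_n(t)\bigl(\pi_t(\Lambda)+O(\varepsilon_n)\bigr).
\]
\end{lem}

\begin{proof}
Take $M\ge1+1/\delta$ and let $\mathcal R=\{t\le y\le M,\ |x^2-d|\le2aM^2\}$, a subset of $E_{3M^2}$. On $A(t)\setminus\mathcal R$ we have $y>M$ or $|q|>M^2$. By \eqref{chernoff} with $u=\frac12$, Lemma \ref{kernel}(1) and Lemma \ref{geom}(2),
\begin{equation}\label{far}
\K_n(z,z)\lesssim n2^n\exp\Bigl(-c_0n\Bigl(y^2+\frac{q^2}{2+|q|}\Bigr)\Bigr),\qquad y\ge t_\alpha .
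\end{equation}
For fixed $y$, the set of $x$ with $q\in[j,j+1]$ has measure $O(1+|j|+y)$. Indeed, $x^2=aq+\tau\alpha-y^2$, so this measure is always at most $2\sqrt a$, and it is $O(1)$ once $a$ exceeds a large multiple of $1+|j|+y$. For large $M$, the set $A(t)\setminus\mathcal R$ therefore contributes at most $e^{-c_0nM^2}$, with $c_0$ independent of $M$. Since $T_n(t)\ge e^{-Cn}$ with $C=C(\tau,\delta)$, we can fix $M$ so that this is at most $e^{-n}T_n(t)$.

On $\mathcal R$ we have $1-u\gtrsim h$, and \eqref{diag} reads
\[
\K_n(z,z)=\sqrt n\,f\,\partial_y\Omega\,e^{-n\Omega}(1+O(\varepsilon_n)),\qquad f=\frac B{(1-u)\partial_y\Omega}.
\]
By Lemma \ref{geom}(4), $|\partial_y\log f|\lesssim1/h$ and $\partial_y\Omega\gtrsim h$. One integration by parts gives
\begin{equation}\label{yint}
\int_t^M\K_n(z,z)\,dy=n^{-1/2}f(x+it)\,e^{-n\Omega(x+it)}(1+O(\varepsilon_n)),
\end{equation}
because the boundary term at $M$ has relative size $O(e^{-c_0nh})$.

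On the line $y=t$ we have $q=(x^2-d)/a$, whose value at $z_t$ is $q_t=d_-/a$. Put $\Delta=q^2-q_t^2$, so that $\xi=na^2m_t\Delta/2\asymp nh\Delta$. Either $q_t=0$ or $q\ge q_t$. In both cases $|q-q_t|\le\sqrt\Delta$ and $q_t|q-q_t|\le\Delta$. Since $y_u^2-t^2$ is $q^2$ times a bounded Lipschitz function,
\begin{equation}\label{uline}
0\le u(z_t)-u(x+it)\lesssim\Delta .
\end{equation}
Hence $f$ and $m$ differ from their values at $z_t$ by factors
\[
1+O(\Delta/h+\sqrt\Delta)=1+O(\varepsilon_n(1+\xi)),
\]
and also $m\gtrsim m_t$. Along the line, $d\Omega/dq=a^2mq$. Integrating from $q_t$ yields
\[
n(\Omega-J_\alpha(t))=\xi\bigl(1+O(\varepsilon_n(1+\xi))\bigr),\qquad n(\Omega-J_\alpha(t))\ge c_0\xi .
\]
The right side of \eqref{yint} is thus $T_n(t)\,\Xi^{-1}\bigl(e^{-\xi}+O(\varepsilon_ne^{-c_0\xi})\bigr)$. For $|x^2-d|>2aM^2$ we have $\xi\gtrsim nh$, and so $e^{-\xi}\lesssim\varepsilon_ne^{-\xi/2}$. Now integrate over $\Lambda$ and use \eqref{Xi}.
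\end{proof}

\begin{lem}\label{HS}
If \eqref{range} holds and $h\le n^{-3/7}$, then $\|\K_n|_{A(t)}\|_2^2\lesssim\varepsilon_nT_n(t)^2$.
\end{lem}

\begin{proof}
Let $z,z'$ be independent points of $A(t)$ with density proportional to $\K_n(z,z)$. We must show that
\[
\Gamma=\frac{|\K_n(z,z')|^2}{\K_n(z,z)\K_n(z',z')}\in[0,1]
\]
has mean $O(\varepsilon_n)$. By the previous proof, the density on $\mathcal R$ is $O\bigl(nh\,\Xi^{-1}e^{-c_0nh(y-t)-c_0\xi(x)}\bigr)$. So, outside an event of probability $O(e^{-c_0nh^2})$, both points lie in $\mathcal R$ and satisfy $y-t\le h$ and $\Delta\le h$. Then $1-u\asymp1-u'\asymp h$ by \eqref{uline}, and \eqref{offdiag} gives
\[
\Gamma\lesssim h^2|w\overline{w'}-1|^{-2}+\varepsilon_n^2 .
\]
Since $|w|,|w'|\ge1$, equation \eqref{jouk} shows that
\[
|w\overline{w'}-1|\ge|w-w'|\ge\frac{|z-z'|\,|z+z'|}{2a}\gtrsim\min\{1,|x-x'|\}.
\]
In the last step, the larger factor of the numerator is at least $|z|\asymp a$, and the smaller is at least $\min\{|x-x'|,2t_\alpha\}$. On $\mathcal R$ the density of $x$ is $O(\Xi^{-1})=O(\sqrt{nh})$. Hence $\E\Gamma\lesssim\varepsilon_n+h^2+h\sqrt{nh}$, which is $O(\varepsilon_n)$ for $h\le n^{-3/7}$.
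\end{proof}

\begin{prop}\label{master}
Fix $\tau,\delta\in(0,1)$. Uniformly in $v\ge0$ and in $t$ satisfying \eqref{range},
\[
\PP(Y_n\ge t)=\bigl(1-e^{-T_n(t)}\bigr)\bigl(1+O(\varepsilon_n)\bigr).
\]
\end{prop}

\begin{proof}
For a Borel set $A$, let $\theta_i\in[0,1]$ be the eigenvalues of $\K_n|_A$. The probability that $A$ contains no point is $\prod(1-\theta_i)$. Replacing the factors by $e^{-\theta_i}$ one at a time gives
\begin{equation}\label{void}
0\le e^{-\Tr\K_n|_A}-\PP(\text{no point in }A)\le\tfrac e2\,e^{-\Tr\K_n|_A}\,\|\K_n|_A\|_2^2 .
\end{equation}
For $A=A(t)$, the trace is $T_n(t)(1+O(\varepsilon_n))$ by Lemma \ref{trace}. It remains to see that the right side of \eqref{void} is $O(\varepsilon_n\min\{1,T_n(t)\})$. For $h\le n^{-3/7}$ this follows from Lemma \ref{HS}. For larger $h$ we have $nJ_\alpha(t)\gtrsim n^{1/7}$, so $T_n(t)\lesssim\varepsilon_n$, and the bound $\|\K_n|_A\|_2\le\Tr\K_n|_A$ suffices.
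\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{main}}
Let $h\asymp\sqrt{\log n/n}$. By Lemma \ref{values}(2),
\begin{equation}\label{edge}
T_n(t)=\frac{Z\bigl(d\sqrt{nm_t/2}\bigr)\,e^{-2s_nh^2}}{8\pi\sqrt{2\pi s_n}\,t_\alpha h^2\,(k_\alpha s_nh)^{1/4}}\bigl(1+O(n^{-1/5})\bigr).
\end{equation}

In case (i), $d=(\tau\alpha-t_\alpha^2)(1+O(h))$ and $|d|\asymp a^2$. The argument of $Z$ has modulus $\gtrsim n^{1/4}$ and the sign of $\alpha-\alpha_*$. The quantity $(k_\alpha t_\alpha^2|\tau\alpha-t_\alpha^2|)^{-1/2}$ equals $C_\alpha$ for $\alpha<\alpha_*$, and $C_\alpha/\sqrt2$ for $\alpha>\alpha_*$. So \eqref{Zas} gives
\begin{equation}\label{edge1}
T_n(t)=\frac{C_\alpha\,e^{-2s_nh^2}}{16\pi s_nh^{5/2}}\bigl(1+O(n^{-1/5})\bigr),\qquad C_\alpha\asymp1 .
\end{equation}

In case (ii), $t_\infty^2-t_\alpha^2=O((\alpha-\alpha_*)^2)$, and therefore
\[
d=t_\infty^2\Bigl(\frac\alpha{\alpha_*}-1\Bigr)+O(h),\qquad k_\alpha t_\alpha^4=\frac12\Bigl(\frac{1-\tau^2}{1+\tau^2}\Bigr)^2+O(n^{-1/4}).
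\]

Put $L_n=\log s_n$ in case (i) and $L_n=\frac32\log s_n$ in case (ii). In both cases $\{X_n\le x\}=\{Y_n\le t\}$, where
\[
h=\frac{L_n/2-c_n+x}{\sqrt{2s_nL_n}},\qquad 2s_nh^2=\frac{L_n}4-c_n+x+\frac{(x-c_n)^2}{L_n}.
\]
Here $c_n=\frac54\log\log s_n-\log\frac{C_\alpha}{2^{1/4}\pi}$ in case (i), and $c_n=\frac98\log\log s_n-\log(C_*Z(\lambda_n))$ in case (ii).

Let $-\frac12\log\log n\le x\le\log\log n$ and $\eta_n=\log\log n/\log n$. Then $h=\sqrt{L_n/(8s_n)}\,(1+O(\eta_n))$. In case (ii) this gives
\begin{equation}\label{critscale}
\sqrt{nm_t/2}=p_nt_\infty^{-2}(1+O(\eta_n)),\qquad d\sqrt{nm_t/2}=\lambda_n+O(\eta_n).
\end{equation}
Substituting in \eqref{edge1} or \eqref{edge}, the factor multiplying $e^{-2s_nh^2}$ becomes $e^{L_n/4-c_n}(1+O(\eta_n))$. Hence
\begin{equation}\label{Tx}
T_n(t)=\exp\Bigl(-x-\frac{(x-c_n)^2}{L_n}\Bigr)(1+O(\eta_n)).
\end{equation}
In this range $T_n(t)-e^{-x}\to0$ uniformly, so Proposition \ref{master} yields
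\[
\PP(X_n\le x)-e^{-e^{-x}}=e^{-x-e^{-x}}\,\frac{(x-c_n)^2}{L_n}(1+o(1))+O(\eta_n).
\]
The function $e^{-x-e^{-x}}$ has maximum $1/e$, and it stays bounded after multiplication by $x$ or $x^2$. The supremum over our range is therefore $(1+o(1))\,c_n^2/(eL_n)$. By monotonicity, both distribution functions are $O(1/\log n)$ to the left of the range and $1-O(1/\log n)$ to its right. This proves the two Berry--Esseen estimates, since $(5/4)^2=25/16$ and $\frac23(9/8)^2=27/32$.

For the last assertion, take a finite union of bounded rectangles in the rescaled plane. By Lemma \ref{trace}, \eqref{critscale} and \eqref{Tx}, the expected number of points in it converges to its mass under the stated intensity. By \eqref{void} and Lemma \ref{HS}, its void probability converges to the Poisson one. These two facts imply convergence to the Poisson process, by Kallenberg's criterion \cite{Kal}. \qed

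\subsection{Proof of Theorem \ref{finite}}
Let $0<u<1$ and write $z=\sqrt r\,e^{i\vartheta/2}$ with $0<\vartheta<2\pi$, so that $2y^2=r(1-\cos\vartheta)$. By \eqref{HH}, for fixed $r$ the function $F(u,z)$ is proportional to $e^{-N(1-\cos\vartheta)}$, where $N=nc(u)r$.

The condition $y\ge t$ is impossible if $r<t^2$. Otherwise it means $\vartheta_0\le\vartheta\le2\pi-\vartheta_0$, where $r(1-\cos\vartheta_0)=2t^2$. For $0\le\psi\le\pi-\vartheta_0$,
\[
\cos\vartheta_0-\cos(\vartheta_0+\psi)=2\sin\tfrac\psi2\,\sin\bigl(\vartheta_0+\tfrac\psi2\bigr)\ge1-\cos\psi .
\]
Consequently
\[
\int_{\vartheta_0}^\pi e^{-N(1-\cos\vartheta)}d\vartheta\le e^{-2nc(u)t^2}\int_0^\pi e^{-N(1-\cos\psi)}d\psi .
\]
By orthonormality, $F(u,\cdot)$ has total integral $1/(1-u)$. Integrating over $r$ and using \eqref{chernoff}, we obtain
\[
\PP(Y_n\ge t)\le\int_{A(t)}\K_n(z,z)\,d^2z\le\frac{u^{1-n}}{1-u}\,e^{-2nc(u)t^2}.
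\]
Take $u=u_t$, which is less than $1$ for $t>t_\infty$. \qed

\subsection{Proof of Theorem \ref{Large}}
By \eqref{Tn}, \eqref{Xi} and Lemma \ref{geom}, $\log T_n(t)=-nJ_\alpha(t)+O(\log n)$ throughout \eqref{range}, and $J_\alpha(t)\asymp h^2$. Proposition \ref{master} now gives the first claim of (i). Together with Lemma \ref{values}(2), it also gives (iv).

For the location, fix $\epsilon>0$ and let $\Lambda=\{x:\ ||x|-\Re z_t|\ge\epsilon\}$. On $\Lambda$ we have $\xi\ge c_0(\epsilon)n$, because $\Re z_t\asymp a$ when $a$ is large. So $\pi_t(\Lambda)\to0$ by \eqref{Xi}. By Lemma \ref{trace}, the expected number of eigenvalues in $A(t)$ with $x\in\Lambda$ or $y\ge t+\epsilon$ is $o(T_n(t))$. This completes (i).

If $t^2\le\tau\alpha$, then $|z_t|^2=\tau\alpha$ and $u(z_t)=u_t$, so $J_\alpha(t)=I(t)$. Under the assumption of (ii) we have $d\sqrt{nm_t}\gtrsim\sqrt n$, and thus $\Xi=\sqrt{2\pi/(nm_td)}\,(1+O(1/n))$. Inserting this and Lemma \ref{values}(1) in \eqref{Tn} proves (ii).

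Finally let $t>t_*=\sqrt{\tau\alpha}>t_\infty$. By \eqref{quartic}, $u(it)=u_t+O((t-t_*)^2)$. Since $I'(t)=4t\,c(u_t)$, Lemma \ref{geom}(3) gives
\begin{align*}
J_\alpha'(t)&=4t\,c(u(it))+2t\,m_t(t^2-t_*^2)\\
&=I'(t)+4t_*^2m_{t_*}(t-t_*)+O((t-t_*)^2).
\end{align*}
The jump of $J_\alpha''$ is therefore $4\tau\alpha\,m_{t_*}$, which is the value in (iii). \qed

\subsection{Proof of Theorem \ref{real}}\label{realsec}
Let $W_k$ be the matrix $\Psi^{\mathsf T}\Phi$ formed from real $(k+v)\times k$ blocks whose entries have variance $1$ and correlation $\tau$. The numbers $n\sigma_i^2$ are then the eigenvalues of $W_n$. Put $\gamma=1/(1-\tau^2)$ and $\mathcal E(s)=e^{s^2}\operatorname{erfc}s$. We use two results of Akemann, Phillips and Sommers, rescaled to this normalization.

First, by \cite[Section 2.2 and (3.46)]{APS2}, the unordered spectrum of $W_k$ has density
\[
\mathcal N_k^{-1}\prod_{i<j}|\zeta_i-\zeta_j|\prod_{\zeta_i\in\R}\omega_1(\zeta_i)\prod_{\Im\zeta_i>0}\omega_2(\zeta_i).
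\]
Here $\mathcal N_k/\mathcal N_{k-1}=2^{k+v/2}\sqrt{1-\tau^2}\,\Gamma(\frac k2)\Gamma(\frac{k+v}2)$ and
\begin{align*}
\omega_1(\zeta)&=2|\zeta|^{v/2}e^{\tau\gamma\zeta}K_{v/2}(\gamma|\zeta|),\\
\omega_2(\zeta)&=4|\zeta|^ve^{2\tau\gamma\Re\zeta}\int_0^\infty e^{-2\gamma^2s|\zeta|^2-\frac1{4s}}K_{v/2}(2\gamma^2s|\zeta|^2)\,\mathcal E(2\gamma\sqrt s\,|\Im\zeta|)\frac{ds}s .
\end{align*}
The densities of real and of non-real eigenvalues of $W_n$ are therefore
\begin{equation}\label{realdens}
\begin{gathered}
\frac{\mathcal N_{n-1}}{\mathcal N_n}\,\omega_1(\zeta)\,\E|\det(\zeta-W_{n-1})|,\\
\frac{\mathcal N_{n-2}}{\mathcal N_n}\,2|\Im\zeta|\,\omega_2(\zeta)\,\E|\det(\zeta-W_{n-2})|^2 .
\end{gathered}
\end{equation}

Second, by \cite{APS1},
\[
\E\det(\zeta-W_k)\det(\zeta'-W_k)=k!\,(k+v)!\sum_{l=0}^k\tau^{2l}\sum_{j=0}^l\ell_j(\zeta/\tau)\ell_j(\zeta'/\tau).
\]
The leading coefficient in $\zeta'$ gives $\E\det(\zeta-W_k)$. It follows that
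\begin{equation}\label{sandwich}
\begin{aligned}
\tau^{2k}|\ell_k(\zeta/\tau)|^2&\le\frac{(\E|\det(\zeta-W_k)|)^2}{k!\,(k+v)!}\\
&\le\frac{\E|\det(\zeta-W_k)|^2}{k!\,(k+v)!}\le\gamma\sum_{j\le k}\tau^{2j}|\ell_j(\zeta/\tau)|^2 .
\end{aligned}
\end{equation}

Let $\zeta=nz^2$ with $y\ge t$. With $\mathcal E$ replaced by $1$, the integral in $\omega_2$ equals $2K_{v/2}(\gamma|\zeta|)^2$ \cite[(10.32.18)]{DLMF}. Since $K_{v/2}$ decreases, a fixed fraction of this value comes from $s\le1$. Also $\mathcal E(s)\asymp1/(1+s)$. By \eqref{bessel} below, $\omega_2$ and $\omega_1^2$ therefore agree with the complex weight $|\zeta|^ve^{2\tau\gamma\Re\zeta}K_v(2\gamma|\zeta|)$ up to factors $|\zeta|^{O(1)}$. By the duplication formula, $(\mathcal N_n/\mathcal N_{n-1})^2$ and $\mathcal N_n/\mathcal N_{n-2}$ are both $n^{O(1)}\,n!\,(n+v)!$.

By \eqref{sandwich}, the two densities in \eqref{realdens} are thus at most $|\zeta|^{O(1)}\K_n(z,z)^{1/2}$ and $|\zeta|^{O(1)}\K_n(z,z)$. By \eqref{shift}, matching lower bounds hold on compact subsets of $\{x=0,\,y\ge t\}$ and of $\{x\ne0,\,y\ge t\}$, respectively. Lemma \ref{geom}(3) shows that the infimum of $\Omega$ is $\Omega(it)$ on the first set and $J_\alpha(t)$ on the second.

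Now use \eqref{diag}, \eqref{far} and the continuity of $\Omega$ in $(z,\alpha)$. The expected numbers of eigenvalues in the two sets are $e^{-n\Omega(it)/2+o(n)}$ and $e^{-nJ_\alpha(t)+o(n)}$. The probability $\PP(Y_n\ge t)$ lies between their sum and $1/n$ times their sum, which proves the formula.

If $t^2\ge\tau\alpha$, then $\Omega(it)=J_\alpha(t)>0$. If $\alpha>\alpha_*$, then $\Omega(it_\infty)>0=I(t_\infty)$ by Lemma \ref{geom}. The remaining assertions follow by continuity. \qed

\section{Proofs of Lemmas}

\begin{proof}[\bf Proof of Lemma \ref{geom}]
(1) Let $\rho=u^{-1/2}$. Then $(\rho-\tau^2/\rho)^2=4\tau y_u^2$ and $(\rho+\tau^2/\rho)^2=4\tau(y_u^2+\tau)$. By \eqref{jouk}, the level set $|w|=\rho$ is an ellipse in the variable $z^2$, and $|w(z)|-\rho$ has the sign of
\[
\frac{(r-2y^2-\tau(2+\alpha))^2}{4\tau(y_u^2+\tau)}+\frac{x^2y^2}{\tau y_u^2}-a^2
=\frac{\frac{y_u^2}{4\tau}(r-\tau\alpha)^2-(y_u^2-y^2)(x^2+a^2y_u^2)}{y_u^2(y_u^2+\tau)} .
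\]
This proves \eqref{quartic}. Hence $y_{u(z)}\ge y$, with equality exactly when $r=\tau\alpha$. This locates the maximum of $u$ when $t^2\le\tau\alpha$.

Suppose instead that $D=t^2-\tau\alpha>0$, and take $u=u(it)$ and $y=t$. The last numerator is a convex function of $x^2$ that vanishes at $0$. Its slope there is $\frac D{4\tau}(2y_u^2-D/a^2)$, which is positive because $D\le t^2\le y_u^2$. So $u$ is again maximal at $z_t$.

Finally, $\rho=|w(z_t)|$ is determined by
\begin{equation}\label{rho}
\begin{aligned}
\rho-\tau^2/\rho&=2\sqrt\tau\,t&&(t^2\le\tau\alpha),\\
a(\rho+\tau^2/\rho)&=t^2+\tau(2+\alpha)&&(t^2\ge\tau\alpha).
\end{aligned}
\end{equation}
This is increasing in $t$ and equals $1$ at $t_\alpha$. Its derivative is $\asymp1$ on $[t_\alpha,M]$, since $a$ is bounded in the second case.

(2) The integrand defining $g$ is $G_u(\alpha^2/r^2)-c(u)$, where
\[
G_u(s)=\sqrt{s+b(1)^2}-\sqrt{s+b(u)^2}.
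\]
The identity
\begin{equation}\label{circle}
\sqrt{\tau^{-2}+b(u)^2}=\frac{1+\tau^2u}{\tau(1-\tau^2u)}
\end{equation}
shows that $G_u(\tau^{-2})=c(u)$ for every $u$. Also
\[
b(1)^2-b(u)^2=\frac{4(1-u)(1-\tau^4u)}{(1-\tau^2)^2(1-\tau^2u)^2},
\]
so $-G_u'(s)/(1-u)$ is smooth and positive on $(0,1]\times[0,\infty)$. Therefore $\partial_rg=m\cdot(r-\tau\alpha)$, where
\begin{equation}\label{mform}
m(u,r)=(1-u)\,\frac{r+\tau\alpha}{r^2}\,\widetilde G(u,\alpha/r)
\end{equation}
and $\widetilde G$ is smooth and positive on the same set. For $u=\frac12$ and $r\ge\tau\alpha/2$ this gives $|\partial_rg|\gtrsim|r-\tau\alpha|/(r+\tau\alpha)$. The bound extends to smaller $r$, because $\partial_rg$ is nondecreasing in $r$. Integrating,
\[
g(\tfrac12,r)\gtrsim\frac{(r-\tau\alpha)^2}{r+\tau\alpha}\ge\frac{q^2}{2+|q|}.
\]

(3) Let $\eta(s)=\sqrt{\alpha^2+s^2}+\alpha\log\bigl(s/(\alpha+\sqrt{\alpha^2+s^2})\bigr)$. Then
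\begin{equation}\label{gclosed}
g(u,r)=\tfrac\alpha2\log u+\eta(b(1)r)-\eta(b(u)r)-c(u)r .
\end{equation}
Indeed, the derivatives in $r$ agree, and the right side vanishes at $r=\tau\alpha$ by \eqref{circle}. For $H(u,z)=\log u+2c(u)y^2+g(u,r)$ and $\rho=u^{-1/2}$ we obtain
\[
u\,\partial_uH=\frac{2+\alpha}2-\frac{\rho^2+\tau^2}{2(\rho^2-\tau^2)}S(u,r)+\frac{2\tau\rho^2}{(\rho^2-\tau^2)^2}\Re z^2 .
\]
Now take $u=u(z)$. We have $z^2=(aw+\tau)(w+a\tau)/w$ and $|aw+\tau|^2-|w+a\tau|^2=\alpha(\rho^2-\tau^2)$. Hence
\begin{equation}\label{Sw}
S(u,r)=\frac{|aw+\tau|^2+|w+a\tau|^2}{\rho^2-\tau^2}=\frac{(2+\alpha)(\rho^2+\tau^2)+4a\tau\rho\cos\theta}{\rho^2-\tau^2}.
\end{equation}
Together with $\Re z^2=a(\rho+\tau^2/\rho)\cos\theta+\tau(2+\alpha)$, this gives $\partial_uH(u(z),z)=0$. So $\Omega$ may be differentiated with $u$ held fixed, which yields both formulas. The last claim follows from $\partial_x\Omega(z_t)=0$.

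(4) Put $\chi=w+\tau^2/w$. By \eqref{jouk},
\[
\Re\chi=q-\frac{2(y^2+\tau)}a,\qquad (\Im\chi)^2=4y^2\Bigl(\tau+\frac qa-\frac{y^2+\tau}{a^2}\Bigr).
\]
These are polynomials in $(y,q,1/a)$, and $1\le|w|\lesssim1$ on $E_M$. In this range, $u$ and $\varkappa$ are real analytic in $(\chi,1/a)$ for $1/a\in[0,1]$, and they are even in $\Im\chi$. They are therefore uniformly Lipschitz in $(y,q)$. They are $\asymp1$ because $\log(1/\tau)\le\beta\lesssim1$.

Next, $r/a^2=\tau\alpha/a^2+q/a$ is bounded and Lipschitz. It is bounded below because $r\ge\max\{(1-\tau)^2,\tau\alpha-aM\}$. So $S(1,r)/a^2$ and $S(u,r)/a^2$ are also Lipschitz and $\asymp1$. The remaining claims follow from the definition of $B$, from \eqref{mform} and \eqref{quartic}, and from
\[
\frac{S(1,r)-S(u,r)}r=\frac{(b(1)^2-b(u)^2)\,r}{S(1,r)+S(u,r)}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{values}]
(1) On the circle $r=\tau\alpha$, \eqref{circle} gives $S(u,r)=\alpha(1+\tau^2u)/(1-\tau^2u)$. There $\sinh\beta=t/\sqrt\tau$, and the real part of \eqref{jouk} gives $\cos\theta=-\cosh\beta/a$. Hence
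\[
\varkappa=\frac12\tanh\beta=\frac{1-\tau^2u}{2(1+\tau^2u)}.
\]
Moreover $J_\alpha'(t)=4t\,c(u)$ and
\[
m_t=\partial_r^2g(u,\tau\alpha)=\tau^{-2}\bigl(S(u,r)^{-1}-S(1,r)^{-1}\bigr).
\]
The three formulas follow on substituting $t=y_u$.

(2) By Lemma \ref{geom}(4), it suffices to expand $1-u(z_t)$ and to evaluate $B$, $J_\alpha'/(1-u)$ and $m_t/(1-u)$ at $t=t_\alpha$. The formula for $J_\alpha$ then follows by integration.

If $\alpha\ge\alpha_*$, then \eqref{quartic} gives $u(z_t)=u_t+O(h^2)$. So $1-u(z_t)=2h\frac{1-\tau^2}{1+\tau^2}+O(h^2)$, and we apply (1) at $u=1$.

If $\alpha<\alpha_*$, put $U=a-\tau$, $V=1-a\tau$ and $N=U^2+V^2$. At $z=it_\alpha$ we have $w=-1$ and $r=t_\alpha^2=UV$. By \eqref{Sw} and the definitions,
\[
S(1,r)=\frac N{1-\tau^2},\qquad\varkappa=\frac N{2a^2(1-\tau^2)},\qquad s_n=\frac{4nt_\alpha^4}{(1-\tau^2)N}.
\]
By \eqref{rho}, $1-u(z_t)=4t_\alpha^2h/(a(1-\tau^2))+O(h^2)$. Finally,
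\[
\lim_{u\to1}\frac1{1-u}\Bigl(\frac{S(1,r)-S(u,r)}r\pm c(u)\Bigr)=\frac{2\bigl((1+\tau^2)UV\pm\tau N\bigr)}{(1-\tau^2)^2N},
\]
where
\[
(1+\tau^2)UV+\tau N=a(1-\tau^2)^2,\qquad (1+\tau^2)UV-\tau N=\frac{t_\alpha^4-\tau^2\alpha^2}a .
\]
Thus $J_\alpha'/(1-u)=4at_\alpha/N$ and $m_t/(1-u)=2(t_\alpha^2+\tau\alpha)/(a(1-\tau^2)^2N)$ at $t=t_\alpha$. Substitution finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{kernel}]
(1) For $\nu\ge0$, $s\gtrsim n$ and $R=\sqrt{\nu^2+s^2}$ we have, up to factors $1+O(n^{-1/3})$,
\begin{equation}\label{bessel}
I_\nu(s)=\frac{e^R}{\sqrt{2\pi R}}\Bigl(\frac s{\nu+R}\Bigr)^\nu,\qquad K_\nu(s)=\sqrt{\frac\pi{2R}}\,e^{-R}\Bigl(\frac{\nu+R}s\Bigr)^\nu .
\end{equation}
For $\nu\ge n^{1/3}$ this is the uniform large-order expansion, with relative error $O(1/\nu)$ \cite[\S10.41]{DLMF}. For smaller $\nu$ it follows from the large-argument expansion, with relative error $O((1+\nu^2)/s)$ \cite[\S10.40]{DLMF}. Insert \eqref{bessel} in \eqref{HH} and use \eqref{gclosed}.

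(2) We will show that the terms of $F(u(z),z)$ have a Gaussian profile centered at $k=n$. Let $X=nz^2/\tau$, which lies outside $[0,\infty)$. For real $k>0$ put $a_k=\sqrt{k(k+v)}$, and define $\mu_k=\beta_k+i\theta_k$ with $\beta_k>0$ by
\[
2a_k\cosh\mu_k=X-2k-v .
\]
Then $\tau e^{\mu_n}=w$, so $\log(1/\tau)\le\beta_n\lesssim1$. Differentiating in $k$,
\[
\mu_k'=-\frac{1+a_k'\cosh\mu_k}{a_k\sinh\mu_k},\qquad \beta_k'=-\frac{\sinh\beta_k\,(\cos\theta_k+a_k'\cosh\beta_k)}{a_k|\sinh\mu_k|^2},
\]
where $a_k'\ge1$ and $a_k'/a_k\asymp1/k$. Thus $\beta_k$ decreases and $-n\beta_n'=\varkappa$. As long as $\beta_k\ge\frac12\log(1/\tau)$, we also have
\begin{equation}\label{der}
-\beta_k'\asymp1/k,\qquad|\mu_k'|\lesssim1/k,\qquad|\mu_k''|\lesssim1/k^2 .
\end{equation}
This condition therefore holds for all $k\le k_1=\lfloor(1+\delta_0)n\rfloor$, with some fixed $\delta_0\in(0,\frac12)$.

\emph{Ratios for $k\le k_1$.} Let $\Theta_k=a_ke^{\mu_k}$ and $\Theta_0=X-v$, so that
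\[
\Theta_k^2-(X-2k-v)\Theta_k+a_k^2=0 .
\]
For $k\le2n$, the point $2k+v$ lies in $[2n+v-2a_n,\,2n+v+2a_n]$. The distance from $X$ to this segment is at least $2a_n(\cosh\beta_n-1)$. Hence $|\Theta_k|\ge\frac12|X-2k-v|\gtrsim a_n$, and
\[
\Bigl|\frac{\Theta_k'}{\Theta_k}\Bigr|=\frac{|2\Theta_k+2k+v|}{|\Theta_k|^2\,|1-e^{-2\mu_k}|}\lesssim\frac1n .
\]
By the three-term recurrence, $R_k=a_k\ell_k(X)/\ell_{k-1}(X)$ satisfies
\[
R_1=\Theta_0-1,\qquad R_{k+1}=X-2k-v-1-a_k^2/R_k .
\]
Write $R_k=\Theta_k(1+e_k)$. Then $e_1=O(1/n)$ and, while $|e_k|\le\frac12$,
\[
e_{k+1}=e^{-2\mu_k}\frac{e_k}{1+e_k}+O(1/n).
\]
Since $|e^{-2\mu_k}|\le\tau<1$, induction gives $e_k=O(1/n)$. That is,
\begin{equation}\label{ratio}
\varphi_k(z)/\varphi_{k-1}(z)=\tau e^{\mu_k}(1+O(1/n)),\qquad1\le k\le k_1 .
\end{equation}
Now \eqref{shift} follows from \eqref{der} for $j\le\sqrt n$, and from the monotonicity of $\beta_k$ for larger $j$. Multiplying the expansions for $z$ and $z'$ and summing over $j$ gives \eqref{offdiag}.

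\emph{The terms with $k>k_1$.} Here $\beta_k\le\beta_n-2\epsilon$ for some fixed $\epsilon>0$. For fixed $N$, the $N$ transfer matrices of the recurrence that follow index $k$ are all within $O_N(1/n)$ of
\[
\begin{pmatrix}2\cosh\mu_k&-1\\1&0\end{pmatrix}.
\]
The $N$th power of this matrix has norm $O(Ne^{N\beta_k})$. If $N$ and then $n$ are large, each such product has norm at most $e^{N(\beta_n-\epsilon)}$. Hence $|\ell_k(X)|\lesssim e^{(\beta_n-\epsilon)(k-k_1)}|\ell_{k_1}(X)|$.

\emph{Summation.} Let $u=u(z)$ and $D_k=u^k|\varphi_k(z)|^2$. We have just shown that $D_k\lesssim e^{-2\epsilon(k-k_1)}D_{k_1}$ for $k>k_1$. For $k\le k_1$, \eqref{ratio} reads
\[
\log(D_k/D_{k-1})=2(\beta_k-\beta_n)+O(1/n).
\]
By \eqref{der}, this gives $D_{n+j}\lesssim D_ne^{-c_0j^2/n}$ for $0\le n+j\le k_1$, and
\[
D_{n+j}=D_n\exp\Bigl(-\frac{\varkappa j^2}n+O\Bigl(\frac{|j|}n+\frac{|j|^3}{n^2}\Bigr)\Bigr),\qquad|j|\le\delta_0n .
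\]
Summing over $j$,
\[
F(u,z)=u^n|\varphi_n(z)|^2\sqrt{\pi n/\varkappa}\,\bigl(1+O(n^{-1/2})\bigr).
\]
Part (1) now determines $|\varphi_n(z)|^2$, and \eqref{offdiag} with $z'=z$ yields \eqref{diag}.
\end{proof}

\end{document}
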